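# Uniform Sparse Recovery in MIMO Radar with Rigid Antenna Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an on-grid MIMO radar model in which $N_T$ transmitters send Gaussian pulses of length $N_t$ to $N_R$ receivers. Although $N_RN_t$ samples are recorded, the known guarantee for all scenes at once stops near $N_t$ targets. On the full delay-Doppler grid this limit is forced by the submatrix belonging to a single angle. We ask whether that submatrix is the only obstruction, and construct arrays for which it is. The statements that follow hold up to logarithmic factors and with high probability, provided that $N_R,N_T,N_t$ exceed a power of the logarithm of the problem size. The arrays resolve $N_RN_T$ angles. For every scene with at most $\min\{N_R,N_T\}N_t$ targets, the energy of the data is comparable to the total energy of the echoes from the individual angles, and a convex program recovers these echoes stably. If the delay-Doppler window has at most $N_t$ cells, every such scene is recovered exactly from noiseless data. With more cells, no radar identifies all scenes with more than $N_t/2$ targets.**

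## I. Introduction

A MIMO radar with $N_R$ receivers and pulses of length $N_t$ collects $N_RN_t$ samples, so compressive sensing suggests that nearly as many targets can be recovered. Dorsch and Rauhut [1], [2] found that this is true for a fixed scene with random phases whose targets are evenly distributed over certain classes of angles. For all scenes at once they obtained only about $N_t$ targets. They proved this optimal by looking at scenes confined to one angle, for which all receivers record the same signal up to a phase.

That argument concerns one angle, and it needs more than $N_t$ delay-Doppler cells. It does not say whether an overloaded angle must spoil the others, or whether the factor $N_R$ is lost when the search window is smaller. We therefore ask: *can every failure of sparse recovery in MIMO radar be confined to the single angle that causes it?*

We show that it can, for suitably designed arrays and up to the sparsity

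$$s\approx \min\{N_R,N_T\}\,N_t/\log^{12}(N_RN_TN_t).$$

The pulses are the Gaussian ones of [1]. Targets lie on the grid, but nothing is assumed about their distribution or phases. A convex program recovers the echo from each angle, and what remains is one single-antenna problem per angle.

Consequently, the number of targets that can be recovered uniformly jumps when the window reaches $N_t$ cells. For $N_T\ge N_R$ and an underdetermined system, it is $N_RN_t$ up to logarithmic factors for windows with at most $N_t$ cells, which includes the Doppler-free model. It is at most $N_t/2$ for larger windows.

The price is an angular grid that is coarser than in [1] by a logarithmic factor, and the logarithms make the gain an asymptotic one. We also prove that equispaced receivers cannot achieve this gain robustly, and that some loss of resolution is unavoidable at the critical window size. To our knowledge, no earlier guarantee for this model exceeds $N_t$ targets without restricting the scene.

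*Notation.* We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. Given a failure probability $\varepsilon\in(0,1/2)$, we put

$$N_*=\min\{N_R,N_T\},\qquad L_0=\log(2N_RN_T/\varepsilon),\qquad L=\log(2N_RN_TN_t/\varepsilon).$$

## II. MIMO Measurement Model

We use the model of [1], [3] with free antenna positions. In units of half a wavelength, the receivers sit at integers $p_i$ and the transmitters at integers $q_j$. Positions may be repeated. The angles are indexed by $\beta\in\mathbb Z_{N_\beta}$, and the normalized array manifolds are

$$u_\beta=N_R^{-1/2}\big(e^{2\pi \mathrm i p_i\beta/N_\beta}\big)_i,\qquad v_\beta=N_T^{-1/2}\big(e^{2\pi \mathrm i q_j\beta/N_\beta}\big)_j .$$

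The delay-Doppler window is $\Omega=[N_\tau]\times[N_f]$ with $N_\tau,N_f\le N_t$. For $\lambda=(\tau,f)\in\Omega$ let $W_\lambda=M_fT_\tau$, where $T_\tau$ is the cyclic translation and $M_f$ the modulation on $\mathbb C^{N_t}$. These matrices are unitary, and $\operatorname{tr}(W_\lambda^*W_\mu)=0$ for $\lambda\ne\mu$.

Unless stated otherwise, the pulses $\mathbf s_1,\dots,\mathbf s_{N_T}\in\mathbb C^{N_t}$ are independent standard complex Gaussian vectors. The signal radiated towards $\beta$ is $g_\beta=\sum_j(v_\beta)_j\mathbf s_j$, which is again standard Gaussian. Let $G_\beta$ be the matrix with columns $N_t^{-1/2}W_\lambda g_\beta$, $\lambda\in\Omega$.

A scene is a vector $x=(x_{\beta\lambda})\in\mathbb C^N$, where $N=N_\beta N_\tau N_f$. We write $x_\beta\in\mathbb C^\Omega$ for its part at one angle and $x^\lambda\in\mathbb C^{N_\beta}$ for its part in one cell. The noiseless data are

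$$Ax=\sum_\beta u_\beta\otimes G_\beta x_\beta .$$

We call $G_\beta x_\beta$ the *echo* from $\beta$. Then $A=BG$, where

$$Gx=(G_\beta x_\beta)_\beta,\qquad Be=\sum_\beta u_\beta\otimes e_\beta .$$

The scaled matrix of [1] is the case $N_\beta=N_RN_T$, $N_\tau=N_f=N_t$, with $(p_i,q_j)=(iN_T,j)$ or $(i,jN_R)$.

The virtual array is described by the map

$$X(z)=\sum_\beta z_\beta u_\beta v_\beta^T,\qquad z\in\mathbb C^{N_\beta}.$$

For a set $H$ of angles, $\Pi_H$ denotes the orthogonal projection onto $\{u_\beta:\beta\in H\}^\perp$. It is the receive beamformer that nulls these angles. On the data it acts as $\Pi_H\otimes I$.

## III. Compressed sensing

The restricted isometry constant $\delta_r(\Phi)$ is the least $\delta$ such that $|\|\Phi y\|^2-\|y\|^2|\le\delta\|y\|^2$ for all $r$-sparse $y$. Split an arbitrary $y$ into blocks of $r$ entries of decreasing size. All blocks but the first have norms summing to at most $\|y\|_1/\sqrt r$. Hence $\delta_r(\Phi)\le1/2$ implies

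$$\|\Phi y\|\le2\|y\|+\frac{2\|y\|_1}{\sqrt r},\qquad \|y\|\le2\|\Phi y\|+\frac{3\|y\|_1}{\sqrt r}.\tag{1}$$

We use four known estimates.

**(F1)** [4, Thm. 12.32]. Take $M$ independent, uniformly chosen rows of the $n$-point Fourier matrix and normalize the columns. If $M\ge Ck(\log^4(2Mn)+\log(1/\varepsilon))$, then $\delta_k\le1/2$ with probability at least $1-\varepsilon$.

**(F2)** [5, Sec. 5]. If $N_t\ge Cr(\log^4(2N_t)+\log(1/\varepsilon))$, then for each $\beta$ we have $\delta_r(G_\beta)\le1/2$ with probability at least $1-\varepsilon$.

**(F3)** [5, Thm. 3.1 and (2.1)]. Let $\mathcal V$ be a set of matrices with radius $d_F$ in the Frobenius norm. In the operator norm, let $d_2$ be its radius and $\mathcal N(u)$ its covering numbers. For $t\ge1$ put

$$\Gamma=\int_0^{d_2}\sqrt{\log\mathcal N(u)}\,du+\sqrt t\,d_2 .$$

If $\xi$ is a standard complex Gaussian vector, then with probability at least $1-2e^{-t}$,

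$$\sup_{V\in\mathcal V}\big|\|V\xi\|^2-\|V\|_F^2\big|\lesssim\Gamma(\Gamma+d_F).$$

**(F4)** [6, Cor. 6.2.1]. Let $Z$ be a random $n_1\times n_2$ matrix with $\|Z\|\le2$ and $\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|\le\sigma^2$. The average $\bar Z$ of $M$ independent copies satisfies

$$\mathbb E\|\bar Z-\mathbb EZ\|\lesssim\sigma\sqrt{\frac{\log(n_1+n_2)}M}+\frac{\log(n_1+n_2)}M .$$

## IV. Earlier results and obstructions

Strohmer and Friedlander [3] recover $s$ targets with random positions and phases when $N_RN_t\gtrsim s\log N$. Random arrays are studied in [7] for random scenes and in [8] for angle estimation alone. Dorsch and Rauhut [1], [2] treat a fixed support with random phases when $N_RN_t\gtrsim\eta s\log^3N$, where $\eta\in[1,N_R]$ measures how unevenly the targets fall into the angle classes. Their uniform result needs $N_t\gtrsim s\log^2(N)\log^2(s)$.

The closest general result we know is due to Flinth et al. [9], who study operators of the form $\sum_\beta u_\beta\otimes G_\beta x_\beta$. They obtain a restricted isometry property (RIP) when both the number of occupied blocks and the sparsity in each block are bounded. We bound only the total number of targets. For a single channel, the threshold $N_\tau N_f=N_t$ is the discrete form of Kailath's underspread condition; see [10]. The effect of redundancy in the virtual array on identifiability within one cell is studied in [11].

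The following statement shows what a uniform result has to avoid. Part (i) is the observation of [1]. Recall that $m$ linearly dependent columns yield two scenes with at most $\lceil m/2\rceil$ targets each and the same data.

**Proposition 1.** *The following hold for arbitrary pulses.*

*(i) If $N_\tau N_f>N_t$, then $A$ has $N_t+1$ dependent columns.*

*(ii) Let the receivers be equispaced, and let $m\ge1$ be an integer with $N>mN_RN_t$. Then some $x\ne0$ with at most $mN_t+1$ nonzero entries satisfies*

$$\|Ax\|\le\frac{\pi^m}{m!}\,\|x\|_1\max_{\beta,\lambda}\|A_{\beta\lambda}\|,$$

*where $A_{\beta\lambda}$ are the columns of $A$.*

*(iii) If $N_\tau N_f=N_t$, $N_\beta=N_RN_T$ and $N_T\ge2$, then $A$ has a dependent set of fewer than $N_t+N_RN_T$ columns, whatever the arrays.*

For $m=\lceil\log N_t\rceil$, the factor in (ii) decays faster than any power of $N_t$. So once the system is undersampled by a logarithmic factor, robust recovery with equispaced receivers ends near $N_t\log N_t$ targets.

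*Proof.* (i) The columns with angle $\beta$ lie in $u_\beta\otimes\mathbb C^{N_t}$.

(ii) Up to a phase, $u_\beta=N_R^{-1/2}(e^{2\pi\mathrm i j\vartheta_\beta})_{j=0}^{N_R-1}$ with $\vartheta_\beta\in\mathbb R/\mathbb Z$. Some arc of length $1/N_R$ contains $\vartheta_\beta$ for at least $N_\beta/N_R$ angles, and these angles carry more than $mN_t$ columns. Taylor expansion about the center of the arc puts their vectors $u_\beta$ within $\pi^m/m!$ of a subspace $E$ of dimension at most $m$. Choose $x\neq0$, supported on $mN_t+1$ of these columns, with $Ax\perp E\otimes\mathbb C^{N_t}$. The triangle inequality gives the bound.

(iii) We may assume that $G_0$ is invertible, so that the columns with angle $0$ span $u_0\otimes\mathbb C^{N_t}$. The conditions $z_0=0$ and $\Pi_{\{0\}}X(z)=0$ amount to $1+(N_R-1)N_T<N_\beta$ linear equations. Place a nonzero solution in one cell. The resulting data lie in $u_0\otimes\mathbb C^{N_t}$. ∎

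## V. Rigid arrays

The proof of (iii) uses a pattern in one cell that disappears when another angle is nulled. We need arrays that exclude this, whichever angles are nulled.

**Definition 1.** *Let $k\in[N_R]$ and $0<\kappa\le1$. The arrays are $(k,\kappa)$-rigid if the matrices with columns $u_\beta$ and with columns $v_\beta$ both have $\delta_k\le1/2$, and if*

$$\kappa\|z\|\le\|\Pi_HX(z)\|_F\le2\|z\|\tag{2}$$

*for every set $H$ of at most $k$ angles and every $z\in\mathbb C^{N_\beta}$ that vanishes on $H$.*

Taking $H=\emptyset$ shows that rigid arrays have $N_\beta\le N_RN_T$.

**Theorem 1.** *Assume $N_*\ge CL_0^5$ and $2\le N_\beta\le cN_RN_T/L_0^4$. The construction below uses at most $N_R$ receivers and at most $N_T$ transmitters. With probability at least $1-\varepsilon$ it gives $(k,\kappa)$-rigid arrays with*

$$k\ge cN_*/L_0^5,\qquad\kappa\ge cL_0^{-3/2}.$$

Condition (2) involves all sets $H$ and vectors $z$ of length nearly $N_RN_T$, while only $N_R+N_T$ positions can be chosen. We therefore enforce it by structure. The construction combines shifted subarrays as in ESPRIT [12], the power-of-two shifts of sparse Fourier algorithms [13], and local constraints along an expander as in [14].

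*Construction.* All positions are taken modulo $N_\beta$, and sets of positions are counted with multiplicity. Let $d=\lceil\log_2N_\beta\rceil$ and $D=d+1\lesssim L_0$. After discarding at most half of the antennas, which affects only constants, we have $N_R=DR_0$ and $N_T=3DT_0$.

Let $P_0$ consist of $R_0$ independent uniform positions. The receive array is

$$P=\bigcup_{o\in O}(P_0+o),\qquad O=\{0,1,2,4,\dots,2^{d-1}\}.$$

By [15, Thm. 1.1] there is a bipartite multigraph on $T_0+T_0$ vertices that is a union of three perfect matchings and has second eigenvalue at most $2\sqrt2$. Since $3-2\sqrt2>1/6$, any vectors $c_v$ indexed by its vertices, with mean $\bar c$, satisfy

$$\sum_v\|c_v-\bar c\|^2\le6\sum_{\text{edges }vw}\|c_v-c_w\|^2.\tag{3}$$

Give the vertices uniform positions $q_v$, independent of each other and of $P_0$. For each edge from a left vertex $v$ to a right vertex $w$, write $q_w-q_v=\sum_{l<d}b_l2^l$ with binary digits $b_l$. Place $D$ transmitters at

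$$q_v+\sum_{l<j}b_l2^l,\qquad j=0,\dots,d.$$

They form a path from $q_v$ to $q_w$ with steps in $O$. Let $Q$ be the resulting transmit array.

*Proof of Theorem 1.* Let $Q_{m,j}$ consist of the $j$th points of the paths in the $m$th matching. The position $q_v$ is independent of $q_w-q_v$, and the edges of a matching are disjoint. Hence each of the $3D$ subarrays $Q_{m,j}$ consists of $T_0$ independent uniform positions.

By (F1), with probability at least $1-\varepsilon/2$ the subarrays $P_0$ and $Q_{m,j}$ all have $\delta_k\le1/2$ for $k=\lfloor cN_*/L_0^5\rfloor$. Translating a subarray only changes the phases of its columns. The Gram matrix of a full array is the average of those of its subarrays. Thus both arrays have $\delta_k\le1/2$.

Put $\hat z(a)=\sum_\beta z_\beta e^{2\pi\mathrm ia\beta/N_\beta}$. For a multiset $J$ of positions, let $|f|_J$ be the root mean square of $f$ over $J$. We claim that with probability at least $1-\varepsilon/2$,

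$$\tfrac12\|z\|^2\le|\hat z|^2_{P_0+Q_{m,j}}\le\tfrac32\|z\|^2\qquad\text{for all }z,m,j.\tag{4}$$

By Chernoff's inequality, with probability at least $1-\varepsilon/4$ all multiplicities in $P_0$ are at most $\nu=6R_0/N_\beta+CL_0$. Given such a $P_0$, the multiplicity of a residue in $P_0+Q_{m,j}$ is a sum of independent variables in $[0,\nu]$ with total mean $\mu=R_0T_0/N_\beta$. It leaves $[\mu/2,3\mu/2]$ with probability at most $2e^{-\mu/(12\nu)}$. Our assumptions make $\mu/\nu$ at least a large multiple of $L_0$. A union bound and Parseval's identity give (4).

The same bounds hold for translates of $P_0+Q_{m,j}$. Since $\|X(z)\|_F=|\hat z|_{P+Q}$, the upper bound in (2) follows.

The lower bound is now deterministic. Fix $H$ and $z$ as in Definition 1. For each position $q$, choose $c_q$ supported in $H$ to minimize $|\hat z-\hat c_q|_{P+q}$, and call the minimum $E(q)$. Projecting $X(z)$ column by column gives

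$$E^2:=\|\Pi_HX(z)\|_F^2=\frac1{3DT_0}\sum_{q\in Q}E(q)^2.$$

For every $o\in O$ we have $|\hat z-\hat c_q|_{P_0+o+q}\le\sqrt D\,E(q)$.

Let $q'=q+o$ follow $q$ on a path. Both $P+q$ and $P+q'$ contain $P_0+q'$, and $c_q-c_{q'}$ is $k$-sparse. Therefore

$$\|c_q-c_{q'}\|\le\sqrt2\,|\hat c_q-\hat c_{q'}|_{P_0+q'}\le\sqrt{2D}\,\big(E(q)+E(q')\big).$$

Summing along the path of an edge $vw$ and applying the Cauchy–Schwarz inequality, we get

$$\|c_{q_v}-c_{q_w}\|^2\le8D^2\sum_{q\text{ on the path}}E(q)^2.$$

By (3), the mean $\bar c$ of the vectors $c_{q_v}$ satisfies

$$\sum_v\|c_{q_v}-\bar c\|^2\le144D^3T_0E^2.$$

The subarray $Q_{1,0}$ consists of the positions of the left vertices. Applying (4) to it gives

$$\frac{\|z-\bar c\|}{\sqrt2}\le\Big(\frac D{T_0}\sum_{v\text{ left}}E(q_v)^2\Big)^{1/2}+\Big(\frac3{2T_0}\sum_{v\text{ left}}\|c_{q_v}-\bar c\|^2\Big)^{1/2}\le17D^{3/2}E.$$

As $z$ and $\bar c$ have disjoint supports, $\|z\|\le\|z-\bar c\|$. So (2) holds with $\kappa=D^{-3/2}/25$. ∎

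## VI. RIP Estimate

Put $r=\lfloor c_0N_t/L^4\rfloor$, where the absolute constant $c_0$ is so small that, by (F2) and a union bound,

$$\delta_r(G_\beta)\le1/2\quad\text{for all }\beta\tag{5}$$

with probability at least $1-\varepsilon/2$.

**Theorem 2.** *Let the arrays be $(k,\kappa)$-rigid, let $\Omega$ be any window, and assume*

$$1\le s\le c\,\kappa^2kr.\tag{6}$$

*With probability at least $1-\varepsilon$ over the Gaussian pulses, every $s$-sparse scene satisfies*

$$c\,\kappa\,\|Gx\|\le\|Ax\|\le C\,\|Gx\|.$$

This is a restricted isometry estimate relative to the echoes, with distortion of order $1/\kappa$. In particular, a sparse scene is invisible only if each of its angles is invisible separately.

We first treat scenes in which no angle carries much of the $\ell_1$-norm. Let

$$\mathcal Z=\Big\{z\in\mathbb C^N:\|z\|_1\le1,\ \max_\beta\|z_\beta\|_1\le1/k\Big\},\qquad F_H(z)^2=\sum_\lambda\|\Pi_HX(z^\lambda)\|_F^2 .$$

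If $0\le t_\beta\le1/k$ and $\sum_\beta t_\beta\le1$, then $(t_\beta)$ is a convex combination of vectors $k^{-1}\mathbf 1_J$ with $|J|\le k$. Rigidity therefore gives

$$\Big\|\sum_\beta t_\beta u_\beta u_\beta^*\Big\|\le\frac3{2k},\qquad\Big\|\sum_\beta t_\beta v_\beta v_\beta^*\Big\|\le\frac3{2k}.\tag{7}$$

**Lemma 1.** *Let the arrays be $(k,\kappa)$-rigid and put $\chi=CL^2/\sqrt{kN_t}$. With probability at least $1-\varepsilon/2$, for all $|H|\le k$ and all $z\in\mathcal Z$,*

$$\tfrac12F_H(z)-\chi\le\|\Pi_HAz\|\le2F_H(z)+\chi.$$

*Proof.* We use Maurey's empirical method as in [5], [16]. The gain in $k$ comes from (7). Stack the pulses into one Gaussian vector $\xi$, and set

$$Y_{\beta\lambda}=u_\beta v_\beta^T\otimes W_\lambda,\qquad V_z=\sum_{\beta,\lambda}z_{\beta\lambda}Y_{\beta\lambda}.$$

Then $Az=N_t^{-1/2}V_z\xi$ and $\|\Pi_HV_z\|_F^2=N_tF_H(z)^2$.

Each $Y=Y_{\beta\lambda}$ is a partial isometry, with $YY^*=u_\beta u_\beta^*\otimes I$ and $Y^*Y=\overline{v_\beta v_\beta^*}\otimes I$. Hence $|\langle Y\phi,\psi\rangle|\le\|Y\phi\|\|Y^*\psi\|$. The Cauchy–Schwarz inequality and (7) now give $\|V_z\|\le3/(2k)$ for $z\in\mathcal Z$.

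Fix $z\in\mathcal Z$. For $\iota\in\{\pm1,\pm\mathrm i\}$, let $Z$ equal $2\iota Y_{\beta\lambda}$ with probability $\frac12(\operatorname{Re}(\bar\iota z_{\beta\lambda}))_+$, and let $Z=0$ with the remaining probability. Then $\mathbb EZ=V_z$, and (7) bounds $\|\mathbb EZZ^*\|$ and $\|\mathbb EZ^*Z\|$ by $5/k$.

Let $0<u\le3/k$ and $M=\lceil CL/(ku^2)\rceil$. By (F4), some average of $M$ values of $Z$ lies within

$$C'\Big(\sqrt{L/(kM)}+L/M\Big)\le u/2$$

of $V_z$. There are at most $(4N+1)^M$ such averages, and this family does not depend on $z$. Consequently, the covering numbers of $\{V_z:z\in\mathcal Z\}$ satisfy

$$\log\mathcal N(u)\lesssim\frac{L^2}{ku^2}.$$

Since $\|V_z\|\le\|z\|_1$, we also have the volume bound $\log\mathcal N(u)\le2N\log(1+C/u)$. Using it for $u\le(kN)^{-1/2}$ and the previous bound for larger $u$, we obtain

$$\int_0^{3/k}\sqrt{\log\mathcal N(u)}\,du\lesssim\frac{L^2}{\sqrt k}.$$

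Up to constants, these estimates pass to subsets and to the matrices $\Pi_HV_z$.

For each $H$, apply (F3) with $t=CkL$ to

$$\big\{N_t^{-1/2}\Pi_HV_z:\ z\in\mathcal Z,\ F_H(z)\le\chi\big\}.$$

Here $d_F\le\chi$ and $\sqrt t\,d_2\lesssim\sqrt{L/(kN_t)}$, so $\Gamma\lesssim L^2/\sqrt{kN_t}$. If the constant in $\chi$ is large, the deviation in (F3) is at most $\frac34\chi^2$. The choice of $t$ allows a union bound over the at most $(N_\beta+1)^k$ sets $H$.

This proves the claim when $F_H(z)\le\chi$. Otherwise, shrink $z$ until $F_H(z)=\chi$ and use homogeneity. ∎

For $\zeta\in\mathbb C^N$ and $\omega=(\omega_\beta)_\beta$ with $\omega_\beta\in\mathbb C^{N_t}$, define

$$\|(\zeta,\omega)\|_*=\sum_\beta\big(\|\zeta_\beta\|_1+\sqrt r\,\|\omega_\beta\|\big).$$

**Lemma 2.** *Suppose that $r\ge1$, that the arrays are $(k,\kappa)$-rigid, and that (5) and the conclusion of Lemma 1 hold. For every pair $(\zeta,\omega)$, the vector $\Delta=G\zeta+\omega$ satisfies*

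$$\kappa\|\Delta\|\lesssim\|B\Delta\|+\frac{\|(\zeta,\omega)\|_*}{\sqrt{kr}},\qquad\|B\Delta\|\lesssim\|\Delta\|+\frac{\|(\zeta,\omega)\|_*}{\sqrt{kr}}.\tag{8}$$

*Proof.* Normalize so that $\|(\zeta,\omega)\|_*=1$, and put $b=(kr)^{-1/2}$. Note that $\chi\lesssim b$. Let

$$H=\{\beta:\|\zeta_\beta\|_1+\sqrt r\|\omega_\beta\|>1/k\},$$

so that $|H|<k$. Let $z$ and $w$ be the restrictions of $\zeta$ and $\omega$ to the other angles. Then $z\in\mathcal Z$ and

$$\Delta=\Delta_H+Gz+w.$$

We bound the three parts. With $t_\beta=\sqrt r\|w_\beta\|$, the Cauchy–Schwarz inequality and (7) give

$$\|w\|^2=\frac1r\sum_\beta t_\beta^2\le b^2,\qquad\|Bw\|^2\le\frac1r\Big\|\sum_\beta t_\beta u_\beta u_\beta^*\Big\|\sum_\beta t_\beta\le4b^2.$$

Since $\sum_\beta\|z_\beta\|_1^2\le1/k$, applying (1) to each $G_\beta$ yields

$$\|Gz\|\le2\|z\|+2b,\qquad\|z\|\le2\|Gz\|+3b.$$

Lemma 1 for the empty set and (2) give $\|Az\|\le4\|z\|+\chi$. Finally, $\|B\Delta_H\|$ lies between $\|\Delta_H\|/2$ and $2\|\Delta_H\|$, because $|H|<k$.

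Now null the angles in $H$. As $\Pi_HB\Delta_H=0$, we have $\|\Pi_HAz\|\le\|B\Delta\|+2b$. Since $z$ vanishes on $H$, (2) gives $F_H(z)\ge\kappa\|z\|$. By Lemma 1,

$$\kappa\|z\|\lesssim\|B\Delta\|+b.$$

Moreover,

$$\|\Delta_H\|\le2\|B\Delta-Az-Bw\|\lesssim\|B\Delta\|+\|z\|+b.$$

Together with the bounds on $Gz$ and $w$, this proves the first inequality in (8).

For the second, note that $\|Gz\|\le\|\Delta\|+b$, whence $\|z\|\le2\|\Delta\|+5b$. Insert this into

$$\|B\Delta\|\le2\|\Delta\|+4\|z\|+\chi+2b.\qquad∎$$

*Proof of Theorem 2.* The hypotheses of Lemma 2 hold with probability at least $1-\varepsilon$. Let $K$ be the set of angles at which $x$ has more than $r$ targets, so that $|K|\le s/r$. Take $(\zeta_\beta,\omega_\beta)=(x_\beta,0)$ for $\beta\notin K$ and $(\zeta_\beta,\omega_\beta)=(0,G_\beta x_\beta)$ for $\beta\in K$. Then $\Delta=Gx$, and (5) gives

$$\|(\zeta,\omega)\|_*\le\sqrt s\,\|\zeta\|+\sqrt{r|K|}\,\|\omega\|\le3\sqrt s\,\|Gx\|.$$

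By (6), the last term in each inequality of (8) is at most a small multiple of $\kappa\|Gx\|$. Both bounds follow. ∎

## VII. Uniform recovery

Given $y=Ax+n$ with $\|n\|\le\varrho$, we solve the convex program

$$\min_{z,w}\ \|z\|_1+\sqrt r\sum_\beta\|w_\beta\|\quad\text{subject to}\quad\|Az+Bw-y\|\le\varrho.\tag{9}$$

An echo may thus be explained by individual targets, by an unstructured signal from its angle, or by both. Decompositions into a sparse and a row-sparse part appear in multi-task regression [17]. Here the two parts need not be identifiable, and only their combined echo is estimated.

Let $S$ index $s$ largest entries of $x$, and put $\sigma_s(x)=\|x_{S^c}\|_1$. Call an angle *crowded* if it carries more than $r/144$ elements of $S$.

**Theorem 3.** *Under the assumptions of Theorem 2, the following holds with probability at least $1-\varepsilon$, simultaneously for all $x\in\mathbb C^N$, all $\varrho\ge0$ and all $\|n\|\le\varrho$. Every solution $(z^\sharp,w^\sharp)$ of (9), with $e^\sharp=Gz^\sharp+w^\sharp$, satisfies*

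$$\|e^\sharp-Gx\|+\frac1{\sqrt s}\sum_{\beta\text{ not crowded}}\|z^\sharp_\beta-x_\beta\|_1\le C\frac\varrho\kappa+C\frac{\sigma_s(x)}{\sqrt s}.$$

So all echoes are recovered, as are the targets at all uncrowded angles. The crowded angles do not interfere with the rest and need not be known in advance.

*Proof.* We work on the same event as in Theorem 2. Let $K$ be the set of crowded angles, so that $|K|\le144s/r$. Put $\Delta=e^\sharp-Gx$. Then $\|B\Delta\|\le2\varrho$.

Consider the pair that equals $(x_\beta,0)$ for $\beta\notin K$ and $(z^\sharp_\beta,w^\sharp_\beta-\Delta_\beta)$ for $\beta\in K$. Its echoes are $Gx$, so it is feasible in (9). By minimality,

$$\sum_{\beta\notin K}\big(\|z_\beta^\sharp\|_1+\sqrt r\|w_\beta^\sharp\|\big)\le\sum_{\beta\notin K}\|x_\beta\|_1+\sqrt r\sum_{\beta\in K}\|\Delta_\beta\|.\tag{10}$$

Define $(\zeta_\beta,\omega_\beta)=(z^\sharp_\beta-x_\beta,w^\sharp_\beta)$ for $\beta\notin K$ and $(\zeta_\beta,\omega_\beta)=(0,\Delta_\beta)$ for $\beta\in K$. Then $\Delta=G\zeta+\omega$. Put $a=\|(\zeta,\omega)\|_*$. The triangle inequality gives

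$$\sum_{\beta\notin K}\big(\|z^\sharp_\beta\|_1-\|x_\beta\|_1\big)\ge\|\zeta\|_1-2\|\zeta_S\|_1-2\sigma_s(x).$$

Also, $\sqrt r\sum_{\beta\in K}\|\Delta_\beta\|\le12\sqrt s\|\Delta\|$. Hence (10) implies

$$a\le2\|\zeta_S\|_1+2\sigma_s(x)+24\sqrt s\,\|\Delta\|.$$

Let $\beta\notin K$ carry $s_\beta\le r/144$ elements of $S$. By (1) and $G_\beta\zeta_\beta=\Delta_\beta-\omega_\beta$,

$$\|(\zeta_S)_\beta\|_1\le\sqrt{s_\beta}\,\|\zeta_\beta\|\le2\sqrt{s_\beta}\,\|\Delta_\beta\|+\tfrac14\big(\|\zeta_\beta\|_1+\sqrt r\|\omega_\beta\|\big).$$

Summing over $\beta$ gives $\|\zeta_S\|_1\le2\sqrt s\|\Delta\|+a/4$, and therefore

$$a\le56\sqrt s\,\|\Delta\|+4\sigma_s(x).\tag{11}$$

On the other hand, if the constant in (6) is small enough, (8) yields

$$\|\Delta\|\le C\frac\varrho\kappa+\frac a{112\sqrt s}.$$

Inserting (11) gives the bound on $\|\Delta\|$. The bound on $\|\zeta\|_1\le a$ then follows from (11). ∎

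**Corollary 1.** *Take the arrays of Theorem 1, under the assumptions made there, and Gaussian pulses with $N_t\ge CL^4$. Let*

$$1\le s\le c\,\frac{\min\{N_R,N_T\}\,N_t}{L_0^8L^4}.$$

*With probability at least $1-2\varepsilon$, the following hold.*

*(a) If $N_\tau N_f\le N_t$, every $s$-sparse scene is recovered exactly from noiseless data by solving (9) and then the linear systems $G_\beta x_\beta=e^\sharp_\beta$.*

*(b) If $N_\tau N_f\le r$, ordinary $\ell_1$-minimization suffices. For all $x$ and $\|n\|\le\varrho$, any minimizer $x^\sharp$ of $\|z\|_1$ subject to $\|Az-y\|\le\varrho$ satisfies*

$$\|x^\sharp-x\|\lesssim L_0^{3/2}\varrho+\sigma_s(x)/\sqrt s.$$

*(c) Whatever the window, a set of at most $s$ columns of $A$ is linearly dependent if and only if more than $N_t$ of them have the same angle.*

*Proof.* By Theorem 1, condition (6) holds.

(a) By Theorem 3, it suffices to show that each $G_\beta$ is almost surely injective. Its maximal minors are polynomials in $g_\beta$, so one example is enough. Let $g_\beta$ be the indicator of $\{0,N_\tau,\dots,(N_f-1)N_\tau\}$. Columns with different delays then have disjoint supports. Those with a common delay form, up to scaling of the rows, a square Vandermonde matrix with distinct nodes.

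(b) For $\zeta=x^\sharp-x$ we have $\|A\zeta\|\le2\varrho$ and $\|\zeta\|_1\le2\sqrt s\|\zeta\|+2\sigma_s(x)$. By (5), $\|\zeta\|\le\sqrt2\|G\zeta\|$. Apply (8) with $\omega=0$ and use (6).

(c) By Theorem 2, an $s$-sparse $x$ lies in $\ker A$ exactly when $G_\beta x_\beta=0$ for all $\beta$. Malikiosis [18] proved that for almost every $g\in\mathbb C^{N_t}$, any $N_t$ distinct time-frequency shifts of $g$ are linearly independent. ∎

If $N>N_RN_t$, any $N_RN_t+1$ columns of $A$ are dependent. For $N_T\ge N_R$, the sparsity in (a) and (b) is then optimal up to logarithmic factors. By Proposition 1(i), the window size in (a) cannot be increased at all once $s>N_t/2$. With noise, the accuracy of the last step in (a) depends on the conditioning of $G_\beta$, just as if that angle had been observed alone.

*Remark.* Part (b) does not extend to the critical window, so the second term in (9) cannot simply be dropped. Let $N_\tau=N_t$ and $N_f=1$, and take rigid arrays with $k\ge2$ and $N_\beta>N_R$. From a kernel vector we obtain a relation $u_\alpha=\sum_{\beta\ne\alpha}t_\beta u_\beta$ with $|t_\beta|\le1$.

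For a character $\phi$ of $\mathbb Z_{N_t}$ we have $G_\beta\phi=\gamma_\beta M_1\phi$, where $\gamma_\beta$ is a Fourier coefficient of $g_\beta$. The $\gamma_\beta$ are standard Gaussian with correlations at most $1/2$, and they are independent for different characters. Put $h^2=1/(4N_\beta)$. Conditioning on $\gamma_\alpha$ shows that, with probability at least $1/(12N_\beta^3)$, we have $|\gamma_\alpha|\le h/N_\beta$ and $|\gamma_\beta|>h$ for all $\beta\neq\alpha$.

On this event, the $N_t$-sparse scene equal to $\phi$ at angle $\alpha$ has the same data as the scene equal to $t_\beta(\gamma_\alpha/\gamma_\beta)\phi$ at the angles $\beta\ne\alpha$. The latter has smaller $\ell_1$-norm. So $\ell_1$-minimization fails on some $N_t$-sparse scene with probability at least $1-\exp(-N_t/(12N_\beta^3))$.

## VIII. Conclusion

For rigid arrays and Gaussian pulses, on-grid recovery of up to $\min\{N_R,N_T\}N_t$ targets, divided by logarithmic factors, reduces to separate problems for the individual angles. The factor $N_R$ missing from the uniform estimate of [1] is thereby regained, up to logarithms, when $N_T\ge N_R$ and the window has at most $N_t$ cells.

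Our covering argument uses the restricted isometry of both arrays, and we do not know whether $\min\{N_R,N_T\}$ can be replaced by $N_R$ when there are few transmitters. It is also open whether independent uniform positions already give comparably rigid arrays, and whether a constant loss of angular resolution suffices.
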